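# The Price of an Unknown Mean in Combining Variance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang (2000) combined arbitrary regression procedures with a list of variance functions. His risk bound for the resulting variance estimator contains the full squared $L_2$ risk of the mean, although an error in the mean is usually thought to matter only at second order. We determine how far this term can be reduced, for Gaussian errors, a mean bounded by a known $A$, and variances in a known positive interval. If the other terms of the bound carry a factor $L$, the best coefficient of the mean risk is asymptotic to $(A^2/2)\log\log L/\log L$ as $L\to\infty$.

We then consider the uniform design and the least favorable class of means with minimax risk of order $n^{-r}$, $0<r<1$. The minimax rate for a nondecreasing variance function is $n^{-2/3}+n^{-r}\log\log n/\log n$. For a $\beta$-Hölder variance function on $[0,1]^d$ it is $n^{-2\beta/(2\beta+d)}+n^{-r(2\beta+d)/(\beta+d)}$. Requiring the class of means to be convex changes neither rate when $r\le1/2$. When $r>1/2$, it changes the first to $n^{-2/3}+n^{-(3r-1)/(2r)}$, up to logarithmic factors.

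*Keywords:* aggregation, minimax lower bound, metric entropy, variance function.

## 1. Introduction.

Variance functions are commonly estimated from squared residuals. Since the error of the fitted mean enters these quadratically, one expects the mean to have little effect. For smooth means this is well established. Hall and Carroll (1989) obtained a bound in which the rate for the mean appears squared. Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020) found that the exact effect is smaller still. Recent work on a constant variance with a Hölder mean includes Aronow and Lopatto (2026) and Dobriban et al. (2026).

Yang (2000) works without any smoothness. From an arbitrary collection of regression procedures and a list of variance functions, he estimates the mean and the variance together. His Theorem 1 and the second remark after it bound both risks by a multiple of one sum: the risk of the best regression procedure, the approximation error of the list, and complexity penalties. For the mean, later aggregation methods need no variance term (e.g., Lecué and Rigollet (2014), and (4) below). We study the opposite direction. Must the variance estimator pay for the mean at first order?

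We show that it must, apart from a logarithmic factor, which we identify together with its constant. The lower bound persists for fixed classes of means with regular minimax rates. This yields worst-case rates for Hölder variance functions and for the nondecreasing ones that Yang uses as an example. For the latter, convexity of the class of means begins to help exactly when the mean can be estimated at a power of $n$ faster than $n^{-1/2}$.

Several earlier results are close to ours. Zaoui (2021) combines variance estimators with leading constant one, but his remainder is a fractional power of the mean risk. Balakrishnan, Kennedy and Wasserman (2023) give lower bounds for scalar functionals when only the accuracy of a pilot estimator is known. Kotekal (2024) shows that a constant variance can be estimated at the optimal squared rate $(\log\log n/\log n)^2$ when the means are merely bounded. Our logarithmic factor has the same source as his, namely moment matching. The device of hiding a change of variance in a rough random mean is that of Wang et al. (2008).

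Section 2 fixes notation. Section 3 gives the combining method and shows that its risk bound is sharp. Function classes are treated in Section 4, and Section 5 is a discussion. All proofs are in Section 6.

## 2. The setup.

We observe $n$ independent copies of $(X,Y)$, where
$$Y=u(X)+\sqrt{v(X)}\,\xi$$
and $\xi$ is standard normal and independent of $X$. Every regression function satisfies $|u|\le A$, and every variance function takes values in $[\underline v,\overline v]$. The numbers $A>0$ and $0<\underline v<\overline v$ are known. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are those of $L_2(P_X)$ and $L_1(P_X)$.

The law of the sample is $P^n_{u,v}$, and $P^n_{\Pi,v}$ is its mixture over a prior $\Pi$ on $u$. The risk $E\|\hat u-u\|^2$ of a procedure $\delta$ at sample size $n$ is $R(u,v;n;\delta)$. Put
$$\ell(t)=\frac{\log\log t}{\log t}.$$
Constants $c,C$ may change from line to line. They depend only on $A,\underline v,\overline v$ and, in the results on function classes, on those classes.

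## 3. Risk bounds for combining.

Let $\{\delta_j\}$ be a countable collection of regression procedures and $\{v_k\}$ a countable list of variance functions. They have positive weights $\pi_j$ and $\omega_k$, each summing to one.

### 3.1. A combining recipe.

The basic step combines functions $f_k$, bounded by $\max(A,\overline v)$ and with weights $\omega_k$, through pairwise scores. For some $\Lambda\ge1$, the scores must satisfy
$$\phi_{kl}(x,y)+\phi_{lk}(x,y)=(f_k(x)-f_l(x))^2,\qquad |\phi_{kl}(x,y)|\le\Lambda|f_k(x)-f_l(x)|(1+y^2).\tag{1}$$
Fix $0<\theta\le1/2$, and let $T_{kl}$ be the average of $\phi_{kl}$ over $m$ observations. Put $b_k=C_0\Lambda^2\log(1/\omega_k)/(\theta m)$, with $C_0$ a large constant. Keep the index $1$ and the finitely many indices with $\omega_k\ge e^{-m}$.

Consider the symmetric two-player game in which playing $k$ against $l$ pays
$$T_{lk}-\theta T_{kl}-4b_k.$$
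It has a symmetric mixed equilibrium $\lambda$ (Nash (1951)), and we take the lexicographically first one. The output is $f_\lambda=\sum\lambda_lf_l$. This step joins the pairwise testing approach of Birgé (2006) with the convexity gain of $Q$-aggregation (Lecué and Rigollet (2014)). A game is used because our scores need not be differences of losses.

The step is applied twice. Run the procedures on the first $\lfloor n/2\rfloor$ observations and truncate their outputs $f_j$ to $[-A,A]$. Combine these on the next $\lfloor n/4\rfloor$ observations, with weights $\pi_j$, $\theta=1/3$ and $\phi_{jl}=(f_l-f_j)(y-f_j)$. Call the result $\tilde u$.

Now fix an integer $q\ge2$. Lemma 2 provides a number $h=h_q\sim A^2/(4q)$ and bounded functions $\psi_s$ that distinguish variance $s$ from variance at least $s+h$, whatever the mean. Writing $s=v_k(x)$ and $t=v_l(x)$, set
$$\phi_{kl}(x,y)=\begin{cases}(t-s)\{(y-\tilde u(x))^2-s\},&|t-s|\le h,\\ (t-s)^2\psi_s(y),&t>s+h,\\ (t-s)^2\{1-\psi_t(y)\},&t<s-h.\end{cases}\tag{2}$$
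Thus residuals are used only where the two candidates are close. Combine the $v_k$ on the remaining observations with $\theta=1/q$, and call the result $\hat v$.

### 3.2. Upper bound.

**THEOREM 1:** *There are a constant $L_0$ and a function $\kappa$, depending only on $A,\underline v,\overline v$, with $\kappa(L)\sim(A^2/2)\ell(L)$ as $L\to\infty$, such that the following holds. For each $L\ge L_0$ one can choose $q$ so that, for all $n\ge4$, $P_X$, $u$ and $v$,*
$$E\|\hat v-v\|^2\le\inf_{j,k}\left\{\kappa(L)\,R(u,v;\lfloor n/2\rfloor;\delta_j)+L\left(\|v-v_k\|^2+\frac1n\log\frac e{\pi_j\omega_k}\right)\right\}.\tag{3}$$

With $L$ fixed, (3) has the form of Yang's bound. When the mean risk exceeds the other terms by a power of $n$, taking $L$ to be a smaller power gains a factor of order $\ell(n)$.

### 3.3. Lower bound.

Let $P_X$ be uniform on $[0,1]$, and define
$$V_n(\rho,M)=\sup_{|\Xi|\le M}\ \inf_{\hat v}\ \sup_{\|u\|^2\le\rho,\ v\in\Xi}E\|\hat v-v\|^2,$$
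where $\Xi$ ranges over lists of variance functions. Here the list contains the truth, and the procedure $\hat u\equiv0$ has risk at most $\rho$ at every sample size.

**THEOREM 2:** *Let $t=n\rho/\log M$. If $M\to\infty$, $t\to\infty$ and $\rho/\ell(t)\to0$, then*
$$V_n(\rho,M)\sim\frac{A^2}{2}\,\rho\,\frac{\log\log t}{\log t}.$$
*Consequently, suppose that at some sample size $n\ge L(\log L)^4$, for all collections, lists and weights, some estimator satisfies (3) with a number $\kappa$ in place of $\kappa(L)$. Then $\kappa\ge(A^2/2-o(1))\ell(L)$ as $L\to\infty$.*

REMARKS:

1. The constant does not depend on the noise level.
2. The lower bound is not caused by sample splitting, since it uses a procedure that ignores the data.

## 4. Results for function classes.

In this section $P_X$ is uniform on $[0,1]^d$ and $0<r<1$. For a class $\mathcal U$ of means and a class $\Sigma$ of variance functions, put
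$$R(\mathcal U;n)=\inf_{\hat u}\sup_{u\in\mathcal U,\ v}E\|\hat u-u\|^2,\qquad V(\mathcal U,\Sigma;n)=\inf_{\hat v}\sup_{u\in\mathcal U,\ v\in\Sigma}E\|\hat v-v\|^2.$$
None of the classes below depends on $n$.

### 4.1. Arbitrary classes of means.

A mean that can be estimated with risk $n^{-r}$ can still conceal a shallow change of variance with $L_1$ norm $n^{-r}$.

**THEOREM 3:** *For every nonempty $\Sigma$ there is a class $\mathcal U$ with $R(\mathcal U;n)\asymp n^{-r}$ such that, for all large $n$,*
$$V(\mathcal U,\Sigma;n)\ge\frac1{16}\sup\left\{\|v-v'\|^2:\ v,v'\in\Sigma,\ \|v-v'\|_1\le n^{-r},\ \|v-v'\|_\infty\le\frac{A^2\ell(n)}5\right\}.$$
*If $r\le1/2$, the class can be taken convex.*

Call $a_n$ the *worst-case rate* for $\Sigma$ if $V(\mathcal U,\Sigma;n)=O(a_n)$ whenever $R(\mathcal U;n)=O(n^{-r})$, and $V(\mathcal U,\Sigma;n)\asymp a_n$ for some $\mathcal U$ with $R(\mathcal U;n)\asymp n^{-r}$. Let $\Sigma_\uparrow$ be the class of nondecreasing variance functions on $[0,1]$. Let $\Sigma_\beta$ be the class of variance functions on $[0,1]^d$ whose $\beta$-Hölder norm is at most a fixed number larger than $\overline v$.

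**COROLLARY 1:** *The worst-case rates for $\Sigma_\uparrow$ and $\Sigma_\beta$ are, respectively,*
$$n^{-2/3}+n^{-r}\frac{\log\log n}{\log n}\qquad\text{and}\qquad n^{-2\beta/(2\beta+d)}+n^{-r(2\beta+d)/(\beta+d)}.$$
*For $r\le1/2$, both are attained by convex classes of means.*

REMARKS:

1. The power $(2\beta+d)/(\beta+d)$ moves from $1$ to $2$ as $\beta$ increases. Yang's first-order bound and the familiar second-order bound are the two limits of this scale.
2. The mean never affects the rate for $\Sigma_\beta$ if and only if $r\ge2\beta(\beta+d)/(2\beta+d)^2$. This threshold is below $1/2$, so the neural network class in Section 5 of Yang (2000) is harmless for every $\beta$.

### 4.2. Convex classes of means.

Beyond $r=1/2$, convexity reduces the contribution of the mean by a power of $n$.

**THEOREM 4:** *Let $d=1$, $1/2<r<1$ and $a_n=n^{-2/3}+n^{-(3r-1)/(2r)}$. Every convex $\mathcal U$ with $R(\mathcal U;n)=O(n^{-r})$ satisfies*
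$$V(\mathcal U,\Sigma_\uparrow;n)=O\big(a_n(\log n)^2\big).$$
*Some convex $\mathcal U$ with $R(\mathcal U;n)\asymp n^{-r}$ satisfies $V(\mathcal U,\Sigma_\uparrow;n)\ge ca_n(\log n)^{-4}$ for all large $n$.*

Up to logarithms, therefore, the rate $n^{-2/3}$ is guaranteed for convex classes exactly when $r\ge3/5$. For general classes the threshold is $2/3$.

The exponent $(3r-1)/(2r)$ is known from testing and quadratic functional estimation over Besov bodies with integrability index one (Lepski and Spokoiny (1999), Cai and Low (2005)). Our proof shows that, for the quadratic functionals needed here, no convex class with the same estimation rate is worse, apart from logarithmic factors.

## 5. Discussion.

The second-order effect of the mean in classical theory rests on more than the accuracy of the fitted mean. It also requires that the error of the fit cannot concentrate where the variance changes. A bound on the $L_2$ risk does not exclude this.

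Normality matters for our lower bounds. With double exponential errors, the conditional law of $|Y|-A$ given $X$ and $|Y|>A$ does not involve $u$ at all.

We make no claim that the recipe is computationally efficient, and we do not address a data-driven choice of $L$. The upper bound of Theorem 4 uses knowledge of the design, whereas Theorem 1 does not.

## 6. Proofs.

Lemmas 1–4 are stated and proved at the end of this section.

**PROOF OF THEOREM 1:** Apply Lemma 1 to the first combining step, conditionally on the $f_j$. Since $\sum_l\lambda_l\tau_{jl}=\langle\tilde u-f_j,u-f_j\rangle$ and $\theta=1/3$, it gives
$$\|\tilde u-f_j\|^2-2\langle\tilde u-f_j,u-f_j\rangle\le\tfrac32W_j.$$
The left side equals $\|\tilde u-u\|^2-\|f_j-u\|^2$. Hence, for every $j$,
$$E\|\tilde u-u\|^2\le R(u,v;\lfloor n/2\rfloor;\delta_j)+\frac Cn\log\frac e{\pi_j}.\tag{4}$$

Now condition on $\tilde u$. By Lemma 2, the scores (2) satisfy (1) with $\Lambda=(Cq\log q)^q$. Suppose for a moment that $Y$ given $X=x$ has variance $s=v_k(x)$. The conditional mean of $\phi_{kl}$ is then at most $h(u(x)-\tilde u(x))^2$ in the first case of (2), and at most zero in the other two.

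The derivative of the normal density in its variance is integrable against $1+y^2$, uniformly over our parameter range. Changing the variance from $s$ to $v(x)$ therefore changes this conditional mean by at most $C\Lambda|t-s|\,|v(x)-s|$. By the Cauchy–Schwarz inequality,
$$\tau_{kl}\le h\|\tilde u-u\|^2+C\Lambda D_{kl}\|v-v_k\|\le h\|\tilde u-u\|^2+\frac{\theta D_{kl}^2}{2(1+\theta)}+\frac{C\Lambda^2}\theta\|v-v_k\|^2.$$
Insert this in Lemma 1, so that the terms in $D_{kl}^2$ cancel. Then use (4) and
$$\|\hat v-v\|^2\le(1+\theta)\|\hat v-v_k\|^2+(1+1/\theta)\|v-v_k\|^2.$$
With $\theta=1/q$, we obtain (3) with the two coefficients
$$\kappa_q=\frac{(1+\theta)^2}{1-\theta}h_q\sim\frac{A^2}{4q},\qquad L_q=Cq(Cq\log q)^{2q}.$$
Take the largest $q$ with $L_q\le L$. Since $\log L_q\sim2q\log q$, we have $q\sim1/(2\ell(L))$. ∎

**PROOF OF THEOREM 2:** For the upper bound, apply Theorem 1 to the single procedure $\hat u\equiv0$, with uniform weights on $\Xi$ and $L=t/(\log t)^2$.

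For the lower bound, fix an integer $J\ge2$ and put
$$K=\left\lfloor\frac{\log M}{\log J}\right\rfloor,\qquad q=\left\lceil\frac{1+1/J}{2\ell(t)}\right\rceil,\qquad h=\frac{A^2}{4q},\qquad\gamma=\frac{(1-1/J)\rho}{Kh}.$$
Since $JK\gamma\to0$, there are disjoint intervals $S_{ij}\subset[0,1]$ of length $\gamma$, for $i\le K$ and $j\le J$. Let $\Xi$ consist of the $J^K\le M$ functions $\overline v-h\sum_i1_{S_{ij_i}}$.

Choose $j_1,\dots,j_K$ independently and uniformly. On each chosen interval, draw the mean independently from the prior of Lemma 3, with squared norm at most $\rho/K$. Set the mean to zero elsewhere, so that $\|u\|^2\le\rho$.

We have $n\gamma\le t^{1+o(1)}$ and $(C/q)^{2q}=t^{-1-1/J+o(1)}$. Fix $i$ and condition on the indices and means of the other groups. By Lemma 3, the $J$ sample laws corresponding to the values of $j_i$ are all within total variation $o(1)$ of one law. That law has mean zero and variance $\overline v$ on $S_i=\bigcup_jS_{ij}$.

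When $j_i=j$, the loss on $S_i$ is $\gamma h^2\|f-e_j\|^2$, where
$$f=\frac{(\overline v-\hat v)1_{S_i}}{h\sqrt\gamma},\qquad e_j=\frac{1_{S_{ij}}}{\sqrt\gamma}.$$
The $e_j$ are orthonormal. So for any set $I$ of indices,
$$\sum_{j\in I}\big(1-\|f-e_j\|^2\big)\le2\sqrt{|I|}\,\|f\|-|I|\,\|f\|^2\le1.$$
Thus $J^{-1}\sum_j\min(1,\|f-e_j\|^2)\ge1-1/J$ for every sample. These truncated losses lie in $[0,1]$, so replacing each of the $J$ laws by the common one changes their expectations by $o(1)$. Summing over $i$, the Bayes risk is at least
$$K\gamma h^2\big(1-1/J-o(1)\big)=\left(\frac{(1-1/J)^2}{1+1/J}-o(1)\right)\frac{A^2}2\rho\,\ell(t).$$
Now let $J\to\infty$.

For the last assertion, take $M=\lceil\log L\rceil$, $t=L(\log L)^2$ and $\rho=t\log M/n$. The conditions of the first part hold and $\ell(t)\sim\ell(L)$. The assumed inequality gives $V_n(\rho,M)\le\rho\{\kappa+O((\log L)^{-2})\}$, and the claim follows. ∎

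**Standard facts.** Let $H(\epsilon;K)$ be the logarithm of the $\epsilon$-covering number of a subset $K$ of a Hilbert space. Let $w(K)$ be its Gaussian width. Sudakov's inequality states that $H(\epsilon;K)\le Cw(K)^2/\epsilon^2$.

Put $p=2(1-r)/r$. Then (cf. Yang and Barron (1999))
$$R(\mathcal U;n)=O(n^{-r})\iff H(\epsilon;\mathcal U)=O(\epsilon^{-p}).\tag{5}$$
For one direction, apply (4) to an $n^{-r/2}$-net. For the other, apply Fano's inequality with $n$ a large multiple of $\epsilon^{-2/r}$. It shows that an $\epsilon$-separated subset of $\mathcal U$ of diameter at most $4\epsilon$ has log-cardinality $O(\epsilon^{-p})$. Summing over dyadic scales bounds the entropy.

Let $\mathcal B$ be a symmetric Hölder ball of smoothness $d/p$, bounded by $A$. It has entropy $O(\epsilon^{-p})$ and minimax risk of order $n^{-r}$. Hence any class that contains $\mathcal B$ and has entropy $O(\epsilon^{-p})$ has minimax risk of order exactly $n^{-r}$.

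Finally, for $v,v'\in\Sigma$ and priors $\Pi,\Pi'$ on $\mathcal U$, the two-point argument gives
$$\mathrm{TV}(P^n_{\Pi,v},P^n_{\Pi',v'})\le1/2\quad\Longrightarrow\quad V(\mathcal U,\Sigma;n)\ge\|v-v'\|^2/8.\tag{6}$$

**PROOF OF THEOREM 3:** For each large $n$, choose $v,v'$ attaining at least half of the supremum. Put $v^+=\max(v,v')$ and $q=\lceil1/\ell(n)\rceil$, so that $(C/q)^{2q}=n^{-2+o(1)}$. Lemma 3 gives priors $\Pi,\Pi'$ on $\{\|u\|^2\le2n^{-r}\}$ such that $P^n_{\Pi,v}$ and $P^n_{\Pi',v'}$ are both within $o(1)$ of $P^n_{0,v^+}$.

The supports of these priors are too large. We thin them by the random coding argument of Han and Verdú (1993). Let $Z_u=dP^n_{u,v}/dP^n_{\Pi,v}$. Under the joint law of $u\sim\Pi$ and the sample,
$$E(\log Z_u)_+\le1+E\log Z_u\le1+\int\mathrm{KL}(P^n_{u,v}\,\|\,P^n_{0,v})\,d\Pi(u)\le1+n^{1-r}/\underline v.$$
So $\Pr(Z_u>z)\le1/10$ when $\log z=10(1+n^{1-r}/\underline v)$.

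Let $\Pi_N$ be the empirical measure of $N=\lceil25z\rceil$ independent draws from $\Pi$. Split $Z_u$ according to whether it exceeds $z$. Bounding the upper part by its mean and the lower part by its variance gives
$$E\,\mathrm{TV}(P^n_{\Pi_N,v},P^n_{\Pi,v})\le\Pr(Z_u>z)+\tfrac12\sqrt{z/N}\le\tfrac15.$$
Fix draws that achieve this bound, and do the same for $\Pi'$. Together they form a set $\mathcal F_n$ of at most $\exp(Cn^{1-r})$ functions. By (6), the stated bound holds at sample size $n$ for every class containing $\mathcal F_n$.

The union $\mathcal F=\bigcup_n\mathcal F_n$ has at most $\exp(C\epsilon^{-p})$ members of norm greater than $\epsilon$. By (5), the class $\mathcal U=\mathcal F\cup\mathcal B$ has the required minimax risk.

Suppose now that $r\le1/2$, so $p\ge2$. List the members of norm greater than $\epsilon$ as $f_1,f_2,\dots$, in decreasing order of norm. Then $\log(i+1)\le C\|f_i\|^{-p}$. The Gaussian width of their symmetric convex hull is therefore at most
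$$C\max_i\|f_i\|\sqrt{\log(i+1)}\le C\epsilon^{1-p/2}.$$
By Sudakov's inequality this hull has $\epsilon$-entropy $O(\epsilon^{-p})$. Every point of the symmetric convex hull of $\mathcal F$ lies within $\epsilon$ of it. Entropy bounds add under sums of sets, so $\operatorname{conv}(\mathcal F\cup\mathcal B)$ also has entropy $O(\epsilon^{-p})$. ∎

**PROOF OF COROLLARY 1:** The entropies of $\Sigma_\uparrow$ and $\Sigma_\beta$ have orders $\epsilon^{-1}$ and $\epsilon^{-d/\beta}$. With a known mean, the Kullback–Leibler divergence is comparable to $\|v-v'\|^2$. The first term of each rate is thus the usual lower bound (Yang and Barron (1999)).

The second terms come from Theorem 3. For $\Sigma_\uparrow$, compare $\overline v$ with $\overline v-h1_{[0,n^{-r}/h]}$, where $h=A^2\ell(n)/5$. For $\Sigma_\beta$, subtract from $\overline v$ a smooth bump of width $b$ and height $cb^\beta$, where $b^{\beta+d}=n^{-r}$.

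For the upper bound over $\Sigma_\uparrow$, use Theorem 1 with a rate-optimal procedure for $\mathcal U$ and an $n^{-1/3}$-net of $\Sigma_\uparrow$. Take $L=n^{(2/3-r)/2}$ if $r<2/3$, and $L=L_0$ otherwise.

For $\Sigma_\beta$, let $\tilde u$ be the pointwise median of three independent estimators $\hat u_i$, each bounded by $A$ and with risk $O(n^{-r})$. Then
$$(\tilde u-u)^2\le\sum_{i<j}|\hat u_i-u|\,|\hat u_j-u|,$$
so $E\|\tilde u-u\|^4=O(n^{-2r})$.

On fresh observations, combine an $n^{-\beta/(2\beta+d)}$-net $\{v_k\}\subset\Sigma_\beta$ with uniform weights and $\theta=1/2$. Use the first line of (2) for all $s,t$, so that $\Lambda=C$. The standard interpolation inequality for Hölder functions gives $\|v_l-v_k\|_\infty\le CD_{kl}^{2\beta/(2\beta+d)}$. With $a=(2\beta+d)/(\beta+d)<2$, Young's inequality yields
$$\tau_{kl}\le CD_{kl}^{2\beta/(2\beta+d)}\|\tilde u-u\|^2+D_{kl}\|v-v_k\|\le\tfrac16D_{kl}^2+C\|\tilde u-u\|^{2a}+C\|v-v_k\|^2.$$
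Since $E\|\tilde u-u\|^{2a}=O(n^{-ra})$, Lemma 1 gives the result. ∎

**PROOF OF THEOREM 4:** Here $0<p<2$ and $(3r-1)/(2r)=1-p/4$.

*Upper bound.* Put $\eta=n^{p/4-1}\log n$ and fix an interval $I$. We first show that, from $O(n)$ observations, $\int_Iv$ can be estimated within
$$C\big(\eta+\sqrt{|I|/n}\big)\tag{7}$$
with probability at least $3/4$. In this step all functions are restricted to $I$.

Let $K$ be the symmetric convex hull of a finite $\sqrt\eta$-net contained in $\mathcal U$. As $\mathcal U$ is convex, every point of $K$ has the form $\alpha u_1-(1-\alpha)u_2$ with $u_1,u_2\in\mathcal U$ and $0\le\alpha\le1$. So (5) gives $H(\epsilon;K)\le C\epsilon^{-p}$, uniformly in $I$.

Lemma 4 with $m=\lceil n^{p/2}\rceil$ gives a subspace $F$ of dimension at most $m$ such that $w(\operatorname{proj}_{F^\perp}K)\le C\sqrt n\,\eta$. By Sudakov's inequality, $f=\operatorname{proj}_{F^\perp}u$ lies within $2\sqrt\eta$ of a point $f^*$ of a known set $\mathcal G\subset F^\perp$ with $\log|\mathcal G|\le Cn\eta$.

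For $g\in L_2(I)$, the variable $Yg(X)$ has mean $\langle u,g\rangle$ and variance at most $C\|g\|^2$. Take medians of $Cn\eta$ block averages. With probability at least $0.9$, these estimate $\langle u,g\rangle=\langle f,g\rangle$ within $C\sqrt\eta$, simultaneously for all normalized differences $g$ of points of $\mathcal G$.

Choose $\hat f\in\mathcal G$ to minimize the largest discrepancy between $\langle\hat f,g\rangle$ and these estimates. On the event above, the discrepancy of $f^*$ is at most $C\sqrt\eta$, and hence so is that of $\hat f$. Using the direction $\hat f-f^*$ then shows that $\|\hat f-f\|^2\le C\eta$. Now
$$\int_Iv=E[Y^21_I(X)]-\|\operatorname{proj}_Fu\|^2-\big(2\langle u,\hat f\rangle-\|\hat f\|^2\big)-\|\hat f-f\|^2.$$

Drop the last term and estimate the other three without bias on fresh observations. For the second, use the inner product of two independent vectors of empirical coefficients in an orthonormal basis of $F$. Each vector has covariance at most $C/n$ times the identity. The three variances are at most $C|I|/n$, $C(m/n^2+|I|/n)$ and $C(|I|+\eta)/n$. Chebyshev's inequality gives (7).

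Take medians over $C\log n$ independent repetitions. With probability at least $1-1/n$, the bound (7) then holds for all intervals whose endpoints are multiples of $1/n$. Let $\hat v\in\Sigma_\uparrow$ be a step function on this grid that is compatible with all these bounds, if one exists, and let $\hat v=\overline v$ otherwise. On the good event one does exist, namely the grid average of $v$. Then $g=\hat v-v$ satisfies $|\int_Ig|\le C(\eta+\sqrt{|I|/n})$ for every interval $I$.

Put $\bar\eta=\eta+n^{-2/3}$ and cut $[0,1]$ into $k=\lceil\bar\eta^{-1/2}\rceil$ equal intervals $I_i$. The integral of $g$ over any subinterval of $I_i$ is at most $C\bar\eta$ in absolute value. Let $\bar g_i$ be the average of $g$ on $I_i$, and let $t_i$ be its total variation there. Integration by parts gives
$$\int_{I_i}g^2=\int_{I_i}(g-\bar g_i)^2+\bar g_i^2/k\le C\bar\eta\,t_i+Ck\bar\eta^2.$$
Since $\sum t_i\le2\overline v$, we get $\|g\|^2\le C\bar\eta$. This used $O(n\log n)$ observations, which gives the stated bound.

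*Lower bound.* We embed a sparse linear regression with unknown variance, of the kind studied by Ingster, Tsybakov and Verzelen (2010). For large $n=2^j$, put
$$k=\lceil n^{p/4}j^{-3}\rceil,\qquad m=100k^2,\qquad h=\frac{A^2}{8\log n},\qquad S=\left[0,\frac{\overline vk}{2nh}\right].$$
Cut $S$ into $n^3$ equal cells, and attach an independent standard Gaussian vector $G_i\in\mathbb R^m$ to cell $i$. For $b\in\mathbb R^m$, let $u_b=\sqrt h\langle G_i,b\rangle$ on cell $i$, and let $u_b=0$ off $S$.

To draw $b$, divide the coordinates into $k$ blocks of length $100k$. In each block, set one uniformly chosen coordinate to $k^{-1/2}$ and the others to zero. We compare the mixture of the models $(u_b,\overline v-h1_S)$ with the model $(0,\overline v)$, treating the matrix $G$ as observed.

Outside an event of probability at most $1/n$, no cell contains two design points. For one observation in $S$, Mehler's formula shows that the product of the likelihood ratios of $b$ and $b'$ has null expectation
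$$\big(1-h\langle b,b'\rangle/\overline v\big)^{-1}\le1+2h\langle b,b'\rangle/\overline v.$$
For independent $b,b'$, the variable $k\langle b,b'\rangle$ is binomial with parameters $k$ and $1/(100k)$. So the conditional $\chi^2$ divergence, integrated over designs with no repeated cell, is at most
$$E\exp\big(2n|S|h\langle b,b'\rangle/\overline v\big)-1=\left(1+\frac{e-1}{100k}\right)^k-1\le e^{1/50}-1.$$
For large $n$, the expectation over $G$ of the total variation distance is thus at most $1/10$.

Also $\Pr(\|u_b\|_\infty>A)\le2n^3e^{-A^2/(2h)}=2/n$, and $\|G\|_{\rm op}\le2n^{3/2}$ with probability tending to one. We can therefore fix $G$ satisfying this norm bound for which the total variation distance and the prior probability of $\|u_b\|_\infty>A$ are both at most $1/4$. Condition the prior on $\|u_b\|_\infty\le A$. By (6), every class containing
$$K_j=\{u_b:\ |b|_1\le\sqrt k,\ \|u_b\|_\infty\le A\}$$
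has $V(\mathcal U,\Sigma_\uparrow;n)\ge h^2|S|/8\ge cn^{p/4-1}(\log n)^{-4}$.

It remains to bound the entropy. We have $\|u_b\|^2\le2\overline v(k/n)|b|_2^2$. So $K_j$ lies in a contracted image of the $\ell_1^m$ ball of radius $C\sqrt{m/n}$. By Schütt (1984), the Euclidean entropy of the unit $\ell_1^m$ ball at radius $t/\sqrt m$ is at most $Cmt^{-2}\log(2t)$ for $t\ge1$, and at most $Cm\log(2/t)$ for $t\le1$. Both are at most $Cmt^{-p}$. Hence
$$H(\epsilon;K_j)\le Cm(\sqrt n\,\epsilon)^{-p}\le Cj^{-6}\epsilon^{-p}.$$

Let $\mathcal U=\operatorname{conv}(\mathcal B\cup\bigcup_jK_j)$, which is contained in $\mathcal B+\sum_jK_j$. Covering $K_j$ at radius $\epsilon/(2j^2)$ shows that $H(\epsilon;\mathcal U)=O(\epsilon^{-p})$. Thus $R(\mathcal U;n)\asymp n^{-r}$. Since $V$ is nonincreasing in $n$, the lower bound extends to all large $n$. The term $n^{-2/3}$ is the lower bound for a known mean. ∎

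**LEMMA 1:** *In the basic step of Section 3.1, let $D_{kl}=\|f_k-f_l\|$ and $\tau_{kl}=E\phi_{kl}(X,Y)$. For every $k$,*
$$(1-\theta)\|f_\lambda-f_k\|^2+\frac\theta2\sum_l\lambda_lD_{kl}^2\le(1+\theta)\sum_l\lambda_l\tau_{kl}+W_k,$$
*where $W_k\ge0$ and $EW_k\le C\Lambda^2\log(e/\omega_k)/(\theta m)$.*

**PROOF:** If $k$ was discarded, then $\log(1/\omega_k)>m$, and $W_k=C\Lambda$ suffices. Consider the retained indices.

By (1), $E|\phi_{kl}|^i\le i!(C\Lambda)^iD_{kl}^2$ for $i\ge2$. For $C_0$ large enough, Bernstein's inequality gives
$$\Pr\left(|T_{kl}-\tau_{kl}|>\frac\theta8D_{kl}^2+\frac{C_0\Lambda^2x}{\theta m}\right)\le2e^{-x}.$$
Let $W=\max_{k,l}(|T_{kl}-\tau_{kl}|-\theta D_{kl}^2/8-b_k-b_l)_+$. A union bound with weights $\omega_k\omega_l$ shows that $EW\le2C_0\Lambda^2/(\theta m)$.

Put $S=\sum_l\lambda_lD_{kl}^2$ and $\bar b=\sum_l\lambda_lb_l$. Since $\tau_{il}+\tau_{li}=D_{il}^2$,
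$$\Gamma:=\sum_{i,l}\lambda_i\lambda_l\tau_{il}=\tfrac12\sum_{i,l}\lambda_i\lambda_lD_{il}^2=S-\|f_\lambda-f_k\|^2.$$
The payoff of $k$ against $\lambda$ is at least
$$S-(1+\theta)\sum_l\lambda_l\tau_{kl}-4b_k-2(\theta S/8+b_k+\bar b+W).$$
The payoff of $\lambda$ against itself is at most $(1-\theta)\Gamma+\theta\Gamma/4+W-2\bar b$. At equilibrium the first payoff does not exceed the second. Rearranging and using $\Gamma\le S$ proves the lemma with $W_k=6b_k+3W$. ∎

Let $\mathrm{He}_j(x)=E(x+\mathrm i\xi)^j$ be the Hermite polynomials, and let $z_q$ be the largest zero of $\mathrm{He}_q$. Classically, $z_q$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{q-1}$. Also $z_q<2\sqrt q$ and $z_q\sim2\sqrt q$.

**LEMMA 2:** *Let $q\ge2$ and $h=h_q=(A+1/q)^2/z_q^2$. There are functions $\psi_s(y)$, measurable in $(s,y)$ and bounded by $(Cq\log q)^q$, such that for $|a|\le A$ and $s,t\in[\underline v,\overline v]$,*
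$$E\psi_s(a+\sqrt s\,\xi)\le0,\qquad E\psi_s(a+\sqrt t\,\xi)\ge1\quad\text{if }t\ge s+h.$$

**PROOF:** For a polynomial $Q$, let $|Q|_1$ be the sum of the absolute values of its coefficients. Let $\mu=\nu*N(0,h)$, where $\nu$ is any finitely supported probability measure. We claim that the vector of the first $2q$ moments of $\mu$ is at sup-norm distance at least $C^{-q}$ from that of every probability measure on $[-A,A]$.

We may assume $\int x^2d\mu\le A^2+1$, since otherwise the second moments differ by at least one. Then $\nu[-B,B]\ge1/2$ for $B^2=2(A^2+1)$.

Let $g_j$ be the orthonormal polynomials of $\mu$, with positive leading coefficients, and put $a_j=\int xg_{j-1}g_j\,d\mu$. Comparing leading coefficients gives $\int g_j'g_{j-1}\,d\mu=j/a_j$. Expanding $g_j$ in Hermite polynomials under each Gaussian component of $\mu$ gives $\int(g_j')^2d\mu\le j/h$. Hence $a_j\ge\sqrt{jh}$.

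Let $(c_0,\dots,c_{q-1})$ be a nonnegative unit eigenvector for $z_q$, and put $g_\pm=\sum_j(\pm1)^jc_jg_j$. Then $\int g_\pm^2d\mu=1$ and
$$\int x(g_+^2-g_-^2)\,d\mu=4\sum_ja_jc_{j-1}c_j\ge2\sqrt h\,z_q=2A+2/q.$$
So $Q_0=(x-A)g_+^2-(x+A)g_-^2$ is nonpositive on $[-A,A]$, while $\int Q_0\,d\mu\ge2/q$.

To bound its coefficients, choose $|x_0|\le B$ with $E(g_+^2+g_-^2)(x_0+\sqrt h\,\xi)\le4$. The coefficients of $g_\pm$ in the basis $\mathrm{He}_j((x-x_0)/\sqrt h)/\sqrt{j!}$, $j<q$, are then at most $2$ in absolute value. Each basis polynomial has $|\cdot|_1$ at most
$$\frac{E\big((1+B)/\sqrt h+|\xi|\big)^j}{\sqrt{j!}}\le\sqrt{\frac{(Cq)^j}{j!}}\le e^{Cq}.$$
Thus $|Q_0|_1\le C^q$, which proves the claim.

The two sets of moment vectors are convex. Separate them by a hyperplane, then rescale and add a constant. This gives a single polynomial $Q$ of degree at most $2q$, with $|Q|_1\le C^q$, such that
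$$Q\le-1\ \text{on }[-A,A],\qquad EQ(x+\sqrt h\,\xi)\ge2\ \text{for all real }x.$$

Define the real polynomial $Q_s(y)=EQ(y+\mathrm i\sqrt s\,\xi)$. For $t\ge s$,
$$EQ_s(a+\sqrt t\,\xi)=EQ(a+\sqrt{t-s}\,\xi).$$
This is at most $-1$ when $t=s$, and at least $2$ when $t\ge s+h$. Moreover $|Q_s(y)|\le C^q(y^2+q)^q$.

Set $\psi_s(y)=Q_s(y)1\{y^2\le C_1q\log q\}$. By the Cauchy–Schwarz inequality, truncation changes the expectations by at most $(Cq)^q\Pr((a+\sqrt t\,\xi)^2>C_1q\log q)^{1/2}$. This is at most one when $C_1$ is large. ∎

The next lemma uses Gauss–Hermite quadrature and a moment bound for the $\chi^2$ divergence, as in Wu and Yang (2020) and Polyanskiy and Wu (2020).

**LEMMA 3:** *Let the design be uniform and $q$ sufficiently large. Let $v,v^+$ be variance functions with $0\le v^+-v\le A^2/(4q)$, and put $S=\{v^+>v\}$. For every $n$ and $\epsilon>0$, there is a finitely supported prior $\Pi$ on means that vanish off $S$ and satisfy $|u|\le A$ and $\|u\|^2\le\|v^+-v\|_1+\epsilon$, such that*
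$$\mathrm{TV}(P^n_{\Pi,v},P^n_{0,v^+})\le\big(n|S|(C/q)^{2q}\big)^{1/2}+\epsilon.$$
*The distance is unchanged if both models are altered in the same way off $S$.*

**PROOF:** Let $\zeta$ have the $q$-point Gauss–Hermite distribution. Then $|\zeta|\le2\sqrt q$, and $E\zeta^j=E\xi^j$ for $j<2q$. Fix $x$, and write $s=v(x)$ and $g=v^+(x)-v(x)$. The $N(0,s+g)$ density is at least half the $N(0,s)$ density. Expanding in Hermite polynomials relative to the latter gives
$$\chi^2\big(\mathrm{law}(\sqrt g\,\zeta+\sqrt s\,\xi)\,\|\,N(0,s+g)\big)\le2\sum_{j\ge2q}\frac{(g/s)^j(E\zeta^j-E\xi^j)^2}{j!}\le8\sum_{j\ge2q}\left(\frac{2eg}s\right)^j\le(C/q)^{2q}.$$
Here we used $|E\zeta^j|,|E\xi^j|\le(2j)^{j/2}$ for $j\ge2q$.

Cut the cube into $N$ cells of equal measure. Put $u=\zeta_i\sqrt{v^+-v}$ on cell $i$, where the $\zeta_i$ are independent copies of $\zeta$. Except with probability $n^2/N$, the design points fall in distinct cells, and the responses are then conditionally independent with the laws above. Pinsker's inequality gives the stated bound with $n^2/N$ in place of $\epsilon$.

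The variable $\|u\|^2$ has mean $\|v^+-v\|_1$ and variance $O(1/N)$. Take $N$ large and condition on the required norm bound. The last assertion holds because the likelihood ratio involves only the observations in $S$. ∎

The last lemma is a halving argument in the manner of Milman and Pisier (1987). It uses two standard facts about a symmetric convex body $K\subset\mathbb R^N$, $N\ge2$, with polar $K^\circ$ (see Artstein-Avidan, Giannopoulos and Milman (2015)).

- The $MM^*$ estimate: some invertible linear map $T$ satisfies $w(TK)\,w((TK)^\circ)\le CN\log N$.
- The dual Sudakov inequality: $\exp(Cw(K^\circ)^2)$ translates of $K$ cover the Euclidean unit ball $B_2^N$.

**LEMMA 4:** *Let $K$ be a finite-dimensional compact symmetric convex set with $H(\epsilon;K)\le C_1\epsilon^{-p}$ for all $\epsilon>0$, where $0<p<2$. For each $m\ge2$ there is a subspace $F$ of dimension at most $m$ with*
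$$w(\operatorname{proj}_{F^\perp}K)\le Cm^{1/2-1/p}\log m,$$
*where $C$ depends only on $C_1$ and $p$.*

**PROOF:** Work in the span of $K$, whose dimension $N$ may be assumed to exceed $m$. Scale $T$ so that $w((TK)^\circ)=\sqrt N$, and hence $w(TK)\le C\sqrt N\log N$. The ellipsoid $T^{-1}B_2^N$ is covered by $e^{CN}$ translates of $K$. It is therefore covered by $e^{CN}$ balls of radius $N^{-1/p}$.

Comparing volumes in the span of its $\lfloor N/2\rfloor$ longest axes shows that all the remaining semi-axes are at most $CN^{-1/p}$. Let $F_1$ be the span of those remaining axes. Then
$$w(\operatorname{proj}_{F_1}K)\le\|\operatorname{proj}_{F_1}T^{-1}\|_{\rm op}\,w(TK)\le CN^{1/2-1/p}\log N.$$

The projection of $K$ on $F_1^\perp$ satisfies the same entropy bound, in at most half the dimension. Repeat until the remaining subspace $F$ has dimension at most $m$. The width on $F^\perp$ is at most the sum of the widths on the removed subspaces. Since $p<2$, this sum is at most $Cm^{1/2-1/p}\log m$. ∎
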